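# Private Coins versus Public Coins in Proofs for Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier with samples from an unknown distribution over $[N]$ can check many claims of an untrusted prover at sublinear *cost*, meaning samples plus communication. The cheapest known protocols keep their coins and samples secret. Herman (2024) gave a public-coin protocol for label-invariant properties, and noted that no general transformation in the style of Goldwasser and Sipser is known. We give such a transformation and a lower bound on its cost. The results are unconditional and place no limits on running time.

Every $r$-round private-coin proof of cost $T\le N$ can be made public-coin at cost $\widetilde O(r^{1/3}(NT)^{2/3})$. For polylogarithmic $r$ this is optimal, up to polylogarithmic factors, throughout the nontrivial range $T\le\sqrt N$. The lower bound allows the public-coin proof any number of rounds.

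A second transformation applies when the soundness distance may increase by a constant. It turns every private-coin proof of cost $N^{1-\Omega(1)}$, with any number of rounds, into a public-coin proof of cost $N^{1-\Omega(1)}$.

## 1 Introduction

Interactive proofs for distribution properties [CG18] allow a verifier with few samples from a distribution $D$ to check the claims of a prover who knows $D$. Secrecy is a central tool in their design. A typical verifier mixes its samples with decoys and asks questions whose answers it can partly check [HR22, HR23]. A *public-coin* verifier cannot do this. It sends only random bits, and draws its samples after the conversation ends. We ask:

*Can every private-coin proof for a distribution property be made public-coin, and at what cost?*

For languages, Goldwasser and Sipser [GS86] showed that secrecy can be removed with polynomial overhead. Herman [Her24] pointed out that no analogue is known for distributions. He constructed a public-coin protocol of cost $\widetilde O(N^{2/3})$ for label-invariant properties, using the fact that they depend only on the histogram of $D$. A general transformation has no such structure to rely on.

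### 1.1 This Work: General Transformations from Private Coins to Public Coins

A *problem* is a pair of sets of distributions over $[N]$, called Yes and No. The main example is tolerant verification of a property $\mathcal P$. There, Yes consists of the distributions $\varepsilon_c$-close to $\mathcal P$, and No consists of those $\varepsilon_f$-far from it. The *cost* of a proof is the verifier's sample complexity plus the number of bits exchanged.

**Theorem 1.1 (Main result).** *Every problem over $[N]$ that has an $r$-round private-coin proof of cost $T\le N$ has a public-coin proof with $O(r\log N)$ rounds and cost*
$$\widetilde O\big(r^{1/3}(NT)^{2/3}\big).$$

The dependence on both $N$ and $T$ is optimal.

**Theorem 1.2 (Lower bound).** *For every $1\le T\le\sqrt N$, some problem over $[N]$ has a private-coin proof with $\mathrm{polylog}(N)$ rounds and cost $\widetilde O(T)$, while every public-coin proof for it, with any number of rounds, has cost $\widetilde\Omega((NT)^{2/3})$. The problem can be taken to be non-tolerant verification of a property with proximity parameter $\widetilde\Theta(1/T)$.*

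Thus removing secrecy can raise a polylogarithmic cost to $\widetilde\Theta(N^{2/3})$, and never further. It can also raise a cost of $\widetilde O(\sqrt N)$ to $\widetilde\Omega(N)$, which is essentially the cost of sending all of $D$.

The latter example has a small proximity parameter, and this is necessary. Say that a proof has *slack* $\rho$ if it remains sound for all distributions within distance $\rho$ of No. For instance, a proof for $(\varepsilon_c,\varepsilon_f)$ is a proof with slack $\rho$ for $(\varepsilon_c,\varepsilon_f+\rho)$.

**Theorem 1.3 (Proofs with slack).** *Suppose a problem has a private-coin proof of cost $T$ and slack $\rho$, with any number of rounds, and $T+\sqrt N/\rho^2\le N$. Then it has a public-coin proof of cost*
$$\widetilde O\Big(N^{4/5}\big(T+\sqrt N/\rho^2\big)^{1/5}\Big).$$

**Sublinear verification does not need secrecy.** Fix any property and a constant $\varepsilon_c\ge0$. By Theorem 1.3, the property has private-coin proofs of cost $N^{1-\Omega(1)}$ for every constant $\varepsilon_f>\varepsilon_c$ if and only if it has such public-coin proofs. In fact slack $N^{-1/4+\Omega(1)}$ suffices. This threshold is sharp: Theorem 5.1 gives a problem with a proof of cost $\widetilde O(\sqrt N)$ and slack $\widetilde\Omega(N^{-1/4})$ whose public-coin cost is $\widetilde\Omega(N)$.

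**Comparison with Herman [Her24].** Our transformations apply to arbitrary problems but, like [GS86], they do not preserve the efficiency of the honest prover. For label-invariant properties, Herman's protocol is cheaper than the result of applying them to [HR23], and its prover is efficient. We do not know whether the factor $r^{1/3}$ is necessary, and we do not claim that the exponents in Theorem 1.3 are optimal.

**Comparison with Chiesa and Gur [CG18].** They separated private from public coins by showing that, for public-coin proofs, samples times communication is at least the order of the sample complexity of testing. At inverse-polylogarithmic proximity, that method cannot give a cost lower bound above $\widetilde O(\sqrt N)$. Theorem 1.2 gives $\widetilde\Omega(N^{2/3})$ in this regime.

### 1.2 Further Related Works

Du, Dwork, Tankala and Zhang [DDTZ26] convert one-round private-coin proofs to public-coin proofs when the verifier satisfies a strong differential privacy condition, so that its message barely depends on its samples. We make no such assumption. Canonne et al. [CPS+26] give natural problems with constant-sample private-coin proofs.

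Emulating a verifier by sampling its messages together with their probabilities goes back to [GS86]; see also [HK13]. Our second transformation follows Herman and Rothblum in representing a distribution by a string [HR24] and in having the prover commit to a distribution [HR25]. Their protocols use private coins or cryptography. Our row checksums adapt an idea of [RVW13].

The lower bound uses three known ideas: masking light collisions by heavy elements [Val11, CDVV14], extracting randomness against a party with bounded information [Vad04], and hiding a sample among queries [GR22].

## 2 Technical Overview

**Reducing to a claim about a product.** Suppose the private-coin verifier uses $s$ samples. Repeat it $R$ times in parallel, so that it has $S=Rs$ samples and error $e^{-\Omega(R)}$. A Goldwasser–Sipser emulation ends with the prover exhibiting samples $x_1,\dots,x_S$ and claimed probabilities $\pi(x_i)$, called *tags*. Put $t_z=D(z)/\pi(z)$. On a No instance, the prover is forced to have
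$$\sum_i\ln t_{x_i}\le-\Omega(R).$$

Write $\ln t=(t-1)-h(t)$, where $h\ge0$ is roughly quadratic. As in [Her24], we check tags using empirical masses and collisions. Masses estimate the linear part, and collisions bound the quadratic part. If all tags are about $1/N$, then $\widetilde O(N\sqrt{s/R})$ samples suffice.

**Light elements.** Elements of probability $\eta/N$, for small $\eta$, cause a difficulty. At most about $\eta S$ of the $x_i$ have this probability, and they produce too few collisions. We cannot mix in a constant amount of the uniform distribution, since this may change the verifier's answer. Nor can we simply request additional tags, since the prover could lie only on the $x_i$.

We therefore make the prover tag elements *before it knows which will become samples*. Tagging an element of probability $\eta/N$ opens an account with balance $O(\eta)$. The prover may bet this balance on the verifier's later coins, at fair odds. An element may appear among the $x_i$ only if its final balance is at least $1$.

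The honest prover succeeds by making each balance track the element's conditional expected multiplicity. A cheating prover cannot gain from fair bets in expectation. So large error on the $x_i$ implies large weighted error on the whole list of accounts, and that list is long enough to test. Hashing limits the number of betting steps to $O(\log N)$ per round.

**The lower bound.** Part of the distribution encodes a long key. The other part consists of elements with labels, which are either fair or slightly biased along one of quasi-polynomially many patterns determined by the key. With private coins, the prover can show that the verifier's samples correlate with none of these patterns. A short public-coin transcript says too little about the key, so the pattern looks random and only collisions are informative. Heavy elements at logarithmically many scales mask those collisions.

**Using slack.** The prover commits to a random rounding $Q$ of $D$. The verifier checks that $Q$ is close to $D$ and emulates the private-coin proof on $Q$. Unbiased rounding preserves completeness, and slack gives soundness.

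## 3 Preliminaries

Throughout, $N$ is sufficiently large, $\widetilde O$ hides powers of $\log N$, and $C$ denotes a sufficiently large absolute constant. We write $\Delta$ for total variation distance. Other notation is local to each section.

**Definition 3.1 (Proof systems).** A private-coin verifier draws $s\ge1$ samples from $D$ and tosses coins. It interacts for $r\ge1$ rounds, each a verifier message followed by a prover message. The messages have prescribed lengths totalling $c\ge r$ bits. The prover knows $D$, and neither party is computationally restricted.

Let $\mathrm{val}(D)$ be the maximum acceptance probability over prover strategies. A proof must have $\mathrm{val}\ge2/3$ on Yes and $\mathrm{val}\le1/3$ on No. Its cost is $s+c$. It is *public-coin* if the verifier sends only fresh uniform bits and draws its samples after the interaction.

Coupling the samples gives
$$|\mathrm{val}(D)-\mathrm{val}(D')|\le s\,\Delta(D,D').\tag{1}$$
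Hence, in completeness proofs, we may assume that all probabilities have $O(\log N)$ bits. Tags are sent with this precision. We sometimes draw $\mathrm{Poi}(s')$ samples for large $s'$. Truncating this number at $2s'$ adds error $o(1)$.

**Repetition.** In $R$ parallel copies, all copies in a set $I$ accept with probability at most $\mathrm{val}(D)^{|I|}$ [Gol99, Appendix C.1]. If $\mathrm{val}(D)\le0.4$, the number $A$ of accepting copies therefore satisfies $\mathbb E[1.5^A]\le1.2^R$. So the majority accepts with probability at most $e^{-R/50}$. If $\mathrm{val}(D)\ge0.6$, independent optimal play makes it accept with probability at least $1-e^{-R/50}$.

**Transcript weights.** Let the verifier send an extra final message containing its samples and its decision. For a transcript $\tau$, let $p_D(\tau)$ be the probability that the verifier sends its messages in $\tau$ when given the prover's messages in $\tau$. If $\tau$ is complete and reveals samples $(x_i)$, then
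$$p_D(\tau)=\kappa(\tau)\prod_iD(x_i),$$
where $\kappa$ does not depend on $D$.

For complete $\tau$, set $W_D(\tau)=p_D(\tau)$ if $\tau$ accepts, and $W_D(\tau)=0$ otherwise. Extend $W_D$ to prefixes by summing over verifier moves and maximizing over prover moves. Then $W_D(\emptyset)=\mathrm{val}(D)$.

We use the following weighted version of the test of [ADK15], proved in Appendix A.

**Lemma 3.2 (Collision test).** *There is a constant $C_0$ with the following property. Let $Y_z\sim\mathrm{Poi}(\lambda_zt_z)$ be independent, for at most $m$ indices $z$. The numbers $\lambda_z$ and weights $0<\sigma_0\le\sigma_z\le\beta\lambda_z$ are known. Put $\Phi=\sum_z\sigma_z(t_z-1)^2$. If*
$$\theta\ge C_0\max\{\beta\sqrt m,\ \beta^2/\sigma_0\},$$
*then there is a test that accepts with probability at least $0.99$ when $\Phi=0$, and rejects with probability at least $0.99$ when $\Phi\ge\theta$.*

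We also use three published results.

**Theorem 3.3 ([GKR15]).** *Let $\mathbb F$ be a prime field, let $X:\{0,\dots,w-1\}^m\to\mathbb F$, and let $\widetilde X$ be its extension of individual degree less than $w$. Consider a fan-in-two arithmetic circuit of size $\Sigma$ and depth $d$. There is a public-coin protocol, not accessing $X$, with $O(d\log\Sigma+m)$ rounds and $k=O(d\log\Sigma+wm)$ field elements of communication. It ends in rejection or in a claim $\widetilde X(v)=y$. If all outputs of the circuit on $X$ are zero, the honest prover produces a true claim. Otherwise, any prover produces a true claim with probability $O(k/|\mathbb F|)$.*

No uniformity is needed here, because our verifier can evaluate the wiring polynomials itself.

**Theorem 3.4 (Linear extractors [Tre01, RRV02]).** *For large $k$ divisible by $4$, there is a map $\mathrm{Ext}:\{0,1\}^k\times J\to\{0,1\}^{k/4}$, linear for each seed $j\in J$, with $\log|J|=O(\log^3k)$. For any source of min-entropy at least $k/2$ and a uniform seed, its output is $0.01$-close to uniform.*

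**Theorem 3.5 (Domain compression [ACH+20]).** *There are constants $c_1,c_2>0$ such that, for $2\le m\le N$, some random map $\psi:[N]\to[m]$ satisfies, for all $D,Q$,*
$$\Pr\Big[\Delta(\psi D,\psi Q)\ge c_1\sqrt{m/N}\,\Delta(D,Q)\Big]\ge c_2.$$

Finally, identity to a known distribution over $[m]$ can be tested at distance $\varepsilon$ with $O(\sqrt m/\varepsilon^2)$ samples [ADK15].

## 4 Public Coin Emulation of Private Coin Proofs

**Theorem 4.1.** *Suppose a problem has an $r$-round private-coin proof with $s$ samples and $c\le N$ bits. For every integer $R$ with*
$$\max\{s,Cr\log N\}\le R\le N/s,$$
*it has a public-coin proof with $O(r\log N)$ rounds, $\widetilde O(R(c+rs))$ bits and $O(N\sqrt{s/R}\log N)$ samples.*

We first prepare the given proof. Replace each sample by a uniform element with probability $1/(100s)$, and from now on write $D$ for the resulting distribution. By (1), we may assume
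$$D(z)\ge p_0:=\frac1{200sN}\quad\text{for all }z,$$
with $\mathrm{val}(D)\ge0.6$ on Yes instances and $\mathrm{val}(D)\le0.4$ on No instances.

Take the majority of $R$ parallel copies, and add the final message revealing the $S=Rs$ samples and the decision. Put $\ell=\lceil30\log N\rceil$ and $K=2^\ell$. Append $\ell$ fresh random bits to each verifier message. A transcript now has the form $(a_1,b_1,\dots,a_r,b_r,a_{r+1})$. Every $a_i$ has conditional probability at most $1/K$. The functions $\kappa$ and $W_D$ refer to this prepared proof.

A *hash function* for $d$-bit messages is a random affine map on $\mathrm{GF}(2^d)$, with its values read as elements of $\{1,\dots,2^d\}/2^d$. Its values are pairwise independent, and for $y\in[0,1]$,
$$y-2^{-d}\le\Pr[u(a)\le y]\le y.\tag{2}$$

Set $k=10^{-8}R$, $\Lambda=4\ln(1/p_0)$ and $s'=CN\sqrt{s/R}\log N$.

---

**Protocol 4.1.1: Emulation with Accounts**

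In any of its messages, P may open an account for an element $z$ that has none, by announcing a tag $\pi(z)\in[p_0,1]$. The initial balance is
$$\sigma_z=S\pi(z)+4\min\{1,N\pi(z)\}.$$
At most $300S$ accounts may be opened.

1. For $i=1,\dots,r+1$:
   - V sends a hash function $u_i$.
   - The following is repeated $\ell$ times. For each account, P sends a wager $y_z$, a multiple of $1/K$ whose absolute value is at most both $S$ and the balance. V sends a uniform sign $\epsilon$. Each balance changes by $\epsilon y_z$.
   - P sends $a_i$, and also $b_i$ if $i\le r$.
2. Let $\tau$ be the resulting transcript, and let $\mu_z$ be the multiplicity of $z$ among its samples. V rejects unless:
   - (a) $\tau$ accepts, and every $z$ with $\mu_z>0$ has an account with balance at least $\mu_z$;
   - (b) $\kappa(\tau)\prod_z\pi(z)^{\mu_z}\ge\prod_i(u_i(a_i)/K)$;
   - (c) $\sum_z\mu_z^2/\pi(z)\le200SN$.
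3. V draws $\mathrm{Poi}(s')$ samples. Let $Y_z$ count the occurrences of $z$, and put $\lambda_z=s'\pi(z)$. V accepts if:
   - (a) the collision test on the accounts accepts, with weights $\sigma_z$ and threshold $k/\Lambda$; and
   - (b) $G:=\sum_z\mu_z(Y_z/\lambda_z-1)\ge-R/200$.

---

The hash functions and the transcript take $\widetilde O(R(c+s))$ bits. Tags and wagers take $\widetilde O(rS)$ bits. This gives the stated complexity.

Lemma 3.2 applies in Step 3(a), with $m=300S$, $\beta=5N/s'$ and $\sigma_0=1/(50s)$. Indeed, $\beta\sqrt m$ and $\beta^2/\sigma_0$ are both $O(R/(C\log N))$, while $k/\Lambda=\Omega(R/\log N)$. Also, check 2(c) and $R\ge s$ give
$$2\Big(\sum_z\mu_z^2/\lambda_z\Big)^{1/2}\le2\sqrt{200SN/s'}\le10^{-5}R.\tag{3}$$

### 4.1 Protocol 4.1.1 is Complete

Fix an optimal deterministic strategy for the prepared proof. The honest prover uses it to choose the $b_i$.

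To choose the next verifier message after a prefix $\tau$, let $w(a)\le1/K$ be the conditional probability of $a$ in a real interaction. On receiving $u$, the prover forms
$$A=\{a:u(a)\le Kw(a)\}.$$
It writes $A$ in a table with $K$ entries, discarding any excess and filling unused entries with blanks. The next $\ell$ signs select an entry. If the entry is blank, the prover gives up.

**Claim 4.2.** *Let $f$ map messages to $[0,1]$, and give blanks the value $0$. The average $\bar f$ over the table satisfies $\mathbb E_u|\bar f-\mathbb E_wf|\le4/\sqrt K$.*

*Proof.* By (2), the mean of $\sum_{a\in A}f(a)$ is within $1$ of $K\mathbb E_wf$. By pairwise independence, its variance is at most $K$. Its expected distance from $K\mathbb E_wf$ is thus at most $2\sqrt K$. Discarding entries changes the sum by at most $\big||A|-K\big|$. The case $f=1$ bounds the expectation of this quantity by $2\sqrt K$. Divide by $K$. ∎

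Applying the claim to indicators shows that the emulated transcript is within distance $4(r+1)/\sqrt K=o(1)$ of a real one.

For each $z$, define a *forecast* $F_z$. Between rounds it is $\mathbb E[\mu_z\mid\tau]$, computed in a real interaction. During a round it is the average of $\mathbb E[\mu_z\mid\tau a]$ over the table entries consistent with the signs so far, with blanks counting as zero. It starts at $SD(z)$ and ends at $\mu_z$, or at zero if the prover gives up.

At a sign $\epsilon$, the forecast changes by $\epsilon y$, where $y$ is known beforehand and $|y|\le F_z$. At a hash function it may jump. Let $J_z$ be the sum of the absolute values of these jumps. Claim 4.2 gives
$$\mathbb EJ_z\le4(r+1)S/\sqrt K\le8N^{-13}.$$

Put $\theta_z=\min\{1,ND(z)\}\ge1/(200N)$. The prover opens an account for $z$, with tag $D(z)$, in its first message at which $F_z\ge\theta_z$. From then on it wagers $y$, rounded toward zero to a multiple of $1/K$.

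**Claim 4.3.** *With probability at least $0.99-o(1)$, at most $300S$ accounts are opened, all wagers are legal, and every $z$ with $\mu_z>0$ has final balance at least $\mu_z$.*

*Proof.* The forecast minus its cumulative jumps is a martingale. Stopping it when the account opens gives
$$\Pr[z\text{ is opened}]\le\frac{SD(z)+\mathbb EJ_z}{\theta_z}.$$
Since $D(z)/\theta_z\le D(z)+1/N$, the expected number of accounts is at most $3S$. Markov's inequality gives the first assertion.

With probability $1-o(1)$, every $J_z$ is at most $N^{-3}$. Consecutive prover messages are separated by one sign or one hash function, and a sign at most doubles the forecast. So when the account opens,
$$F_z\le\max\{SD(z),2\theta_z\}+J_z\le\sigma_z-\theta_z.$$
The balance minus the forecast later decreases by at most $J_z+(r+1)\ell/K\le\theta_z$. The balance therefore always covers the forecast, and all wagers are legal. Finally, if $\mu_z\ge1\ge\theta_z$, the account has been opened by the last message. ∎

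Check 2(b) holds because $u_i(a_i)/K$ is at most the conditional probability of $a_i$, and these probabilities multiply to $p_D(\tau)$. In a real interaction,
$$\mathbb E\sum_z\mu_z^2/D(z)\le SN+S^2\le2SN,$$
so check 2(c) fails with probability at most $0.01+o(1)$. The tags are exact. Hence each test in Step 3 fails with probability at most $0.01$, by Lemma 3.2 and by (3) with Chebyshev's inequality. The verifier accepts with probability at least $0.9$.

### 4.2 Protocol 4.1.1 is Sound

Fix a No instance and any prover. For each account put $t_z=D(z)/\pi(z)\ge p_0$. Let $h(t)=t-1-\ln t\ge0$.

**Claim 4.4.** *Except with probability $0.01$, passing Step 2 implies $\sum_z\mu_z\ln t_z\le-R/100$.*

*Proof.* Let $L=100(r+1)$, and consider a prefix $\tau$ just before $u_i$ is sent. Since $\sum_aW_D(\tau a)=W_D(\tau)$, inequality (2) and a union bound give
$$\Pr\big[\exists a:\ W_D(\tau a)>L\,u_i(a)W_D(\tau)\big]\le1/L.$$
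Appending $b_i$ cannot increase $W_D$. So, except with probability $0.01$, the complete transcript satisfies
$$W_D(\tau)\le e^{-R/50}\prod_iL\,u_i(a_i).$$
If Step 2 passes, divide by the inequality in 2(b) to obtain
$$\prod_zt_z^{\mu_z}\le e^{-R/50}(LK)^{r+1}\le e^{-R/100}.$$
The last step uses $R\ge Cr\log N$. ∎

**Claim 4.5.** *Except with probability $0.01$, if Step 2 passes and $\sum_z\sigma_zh(t_z)\le k$, then $\sum_z\mu_zh(t_z)\le100k$.*

*Proof.* Order the accounts by opening time. Call an account *counted* if the running sum of $\sigma_zh(t_z)$, including its own term, is at most $k$. This is determined when it opens. The process
$$k+\sum_{z\text{ counted so far}}(\text{balance of }z-\sigma_z)\,h(t_z)$$
is a nonnegative martingale starting at $k$. It ends above $100k$ with probability at most $0.01$. Under the hypotheses, every account is counted, and by 2(a) the final value is at least $\sum_z\mu_zh(t_z)$. ∎

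**Claim 4.6.** *For every interaction that passes Step 2 and avoids both exceptional events, Step 3 rejects with probability at least $0.99$.*

*Proof.* We have $h(t)\le2(t-1)^2$ for $t\ge1/2$, and $h(t)\le\ln(1/p_0)$ for $p_0\le t<1/2$. Hence $h(t_z)\le\Lambda(t_z-1)^2$. If $\sum_z\sigma_zh(t_z)>k$, the collision test rejects with probability at least $0.99$.

Otherwise, Claims 4.4 and 4.5 give
$$\mathbb EG=\sum_z\mu_z\ln t_z+\sum_z\mu_zh(t_z)\le-R/100+100k.$$
By (3), the terms of $G$ with $t_z\le4$ have total standard deviation at most $10^{-5}R$. For $t_z>4$,
$$\mathbb E|Y_z/\lambda_z-t_z|\le2t_z\le5h(t_z).$$
Thus $\mathbb E|G-\mathbb EG|\le10^{-5}R+500k=1.5\cdot10^{-5}R$. By Markov's inequality, $G\ge-R/200$ has probability less than $0.01$. ∎

The soundness error is at most $0.03$. This proves Theorem 4.1.

### 4.3 From the tradeoff to Theorem 1.1

Take $R=\lceil C\log N\,(N^2/(r^2T))^{1/3}\rceil$. If $rT^2\le N$ and $RT\le N$, then $R\ge CT\log N$ and Theorem 4.1 applies. Both $RrT$ and $N\sqrt{T/R}$ are $\widetilde O(r^{1/3}(NT)^{2/3})$.

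Otherwise the claimed bound is $\widetilde\Omega(N)$. The prover then sends a description of $D$. The verifier privately runs the original proof against an optimal prover for the described distribution. Every description defines some prover strategy, so soundness is preserved. ∎

**Remark 4.7 (Running time).** Suppose the original verifier's coins are counted in $c$ and revealed in its last message. Then $\kappa$ can be computed by running that verifier. Protocol 4.1.1 then has verification time polynomial in its cost and in the original verification time.

## 5 A Matching Lower Bound

**Theorem 5.1.** *For $1\le T\le\sqrt N$, some problem over $[N]$ has a private-coin proof with polylogarithmically many rounds, cost $\widetilde O(T)$ and slack $1/(\sqrt T\log^2N)$, but no public-coin proof of cost*
$$B=\lfloor(NT)^{2/3}/\log^3N\rfloor.$$

Put $\varepsilon=T^{-1/2}$, $n=\lfloor N/4\rfloor$ and $k=4B\lceil\log N\rceil$. For a key $g\in\{0,1\}^k$ and a seed $j$, read $\mathrm{Ext}(g,j)$ as a polynomial of degree less than $B$ over $\mathrm{GF}(2^{\lceil\log N\rceil})$. For $x\in[n]$, let $\chi_{g,j}(x)\in\{\pm1\}$ encode the first bit of its value at $x$. Each sign is a parity of bits of $g$. A uniform polynomial would give $B$-wise independent uniform signs.

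Let $\widetilde g$ be the extension of $g$, padded with zeros, as in Theorem 3.3. Take $Cwm\le|\mathbb F|\le2Cwm$, with the following parameters.

- If $T\ge N^{0.1}$, take $m=10$ and $w=\lceil k^{1/10}\rceil$. Then $|\mathbb F|^m=O(N/\log^2N)$.
- Otherwise, take $w=\lceil\log^AN\rceil$ for a large constant $A$, and $m=\lceil\log k/\log w\rceil$. Then $|\mathbb F|^m\le(wk)^{1+2/A}\le N^{0.8}$.

In both cases $wm=\widetilde O(T)$.

Let $q$ be a distribution over $[n]$, and let $\theta:[n]\to[-1,1]$. The distribution $D_{g,q,\theta}$ is an equal mixture of two disjoint parts.

- A *key sample* consists of a uniform $v\in\mathbb F^m$, a uniform bit position $i$, and the $i$-th bit of $\widetilde g(v)$.
- A *data sample* consists of $x\sim q$ and a label $b\in\{\pm1\}$ of mean $\theta(x)$.

The domain has size at most $N$. The Yes instances are those with $\theta=0$. The No instances are those for which some $j$ satisfies
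$$\sum_xq(x)\theta(x)\chi_{g,j}(x)\ge\varepsilon/1000.$$

### 5.1 The private-coin proof

The verifier sends $CT\log^3N$ data samples. The prover asserts that, for every $j$, the empirical mean of $b\chi_{g,j}(x)$ is below $\varepsilon/2000$. By Hoeffding's inequality and a union bound, with high probability this assertion is true on Yes instances and false on No instances.

The assertion is computed from $g$ by a circuit of quasi-polynomial size and polylogarithmic depth. Theorem 3.3 reduces it to a claim $\widetilde g(v_0)=y$, with error at most $0.01$.

The verifier checks this claim with $C\log N$ secret key samples. For a sample at $(v,i)$, it chooses a secret uniform $\alpha\ne0$ and sends $d=(v-v_0)/\alpha$. The prover returns a polynomial of degree at most $wm$, claimed to be $t\mapsto\widetilde g(v_0+td)$. The verifier checks that its value at $0$ is $y$, and that the $i$-th bit of its value at $\alpha$ matches the sample.

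The direction $d$ is independent of $(\alpha,i)$. If the claim is false, each check therefore fails with probability $\Omega(1/\log N)$, independently given the prover's view. This proves soundness. The cost is $\widetilde O(T)$.

A perturbation of size $\varepsilon/\log^2N$ changes each correlation by $o(\varepsilon)$. It changes the joint law of the key samples used by $o(1)$. The proof therefore has the stated slack.

### 5.2 Public-coin proofs are expensive

Suppose there is a public-coin proof of cost $B$. Put $p=2B/n$ and $L=\lfloor\log(1/p)\rfloor$. Choose independent *levels* $\ell_x\in\{0,\dots,L\}$ with law
$$\nu_0(l)=\frac{2^{-l}}{2L}\quad(1\le l\le L),$$
placing the remaining mass, at least $1/2$, on $0$. Let $q(x)$ be proportional to $2^{\ell_x}$. Choose $g$ and $j$ uniformly, and consider two experiments.

- In experiment 0, the input is $D_{g,q,0}$.
- In experiment 1, it is $D_{g,q,\theta}$, where $\theta(x)=\varepsilon\chi_{g,j}(x)\mathbf 1[\ell_x=0]$.

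In both, the prover follows an optimal deterministic strategy for $D_{g,q,0}$.

We have $\mathbb E2^{\ell_x}\le3/2$. So, with probability at least $0.98$, we have $\sum_x2^{\ell_x}\le150n$ and at least $n/4$ levels are zero. The input in experiment 1 is then a No instance. It suffices to show that the verifier's views are within distance $0.1$. We give it $B$ samples from each part.

**Replacing the signs.** Fix the levels, the public coins, the positions of the key samples and the elements $x$ of the data samples. These are independent of $g$. The prover's messages and the sampled key bits total at most $2B$ bits. Conditioned on them, $g$ has min-entropy at least $k/2$, except with probability $2^{2B-k/2}$.

The data samples involve at most $B$ signs. By Theorem 3.4, replacing $\chi_{g,j}$ by independent uniform signs changes the view by at most $0.02$.

**Poissonization.** Now provide $Y_x\sim\mathrm{Poi}(p2^{\ell_x})$ data samples at each $x$, with label vector $b_x$. With probability $1-o(1)$ there are at least $B$ in total, so this can only help the verifier, up to an $o(1)$ error.

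Fix $g$, the public coins and the key samples. The prover's messages are now a function $\tau$ of the levels, with entropy at most $B$. The pair $(\tau,Y)$ has the same law in both experiments. In experiment 0, the labels are uniform given this pair.

Since $p2^L\le1$, each $Y_x$ is zero with probability at least $1/e$, whatever its level. We may therefore generate it in two steps. First, set $V_x=\bot$ with probability $1/e$, independently, and set $V_x=\ell_x$ otherwise. Then generate $Y_x$ from $V_x$, with $Y_x=0$ when $V_x=\bot$. Define
$$U_x=(\tau,\ell_{<x},V_{>x}).$$

**Claim 5.2.** $\sum_xI(\ell_x;U_x)\le eB$.

*Proof.* By independence across $x$ and the chain rule,
$$B\ge I(\ell;\tau\mid V)=\sum_xI(\ell_x;\tau\mid\ell_{<x},V_{\ge x})=\frac1e\sum_xI(\ell_x;\tau\mid\ell_{<x},V_{>x}).$$
The last equality holds because $V_x$ either determines $\ell_x$ or is an independent erasure. Each final term equals $I(\ell_x;U_x)$. ∎

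**Claim 5.3.** *For a distribution $\nu$ on levels, put $\omega=\sum_l\nu(l)4^l$. Then*
$$1/\omega\le192L^2\,\mathrm{KL}(\nu\|\nu_0)+8Lp.$$

*Proof.* If $4L\omega>2^L$, then $1/\omega\le8Lp$. Otherwise choose $1\le l\le L$ with $4L\omega\le2^l\le8L\omega$. Then $\nu(l)\le\omega4^{-l}\le\nu_0(l)/2$. Therefore
$$\mathrm{KL}(\nu\|\nu_0)\ge\big(\sqrt{\nu_0(l)}-\sqrt{\nu(l)}\big)^2\ge\frac{\nu_0(l)}{12}\ge\frac1{192L^2\omega}.\qquad∎$$

*Proof of Theorem 5.1.* Given $(U_x,Y_x)$, the vector $b_x$ is independent of the other counts and of the earlier labels. By the chain rule and convexity, the divergence of experiment 1 from experiment 0 is at most
$$\sum_x\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(b_x\mid U_x,Y_x)\,\big\|\,\mathrm{uniform}\big).\tag{4}$$

Fix $U_x$. Let $\nu$ be the conditional law of $\ell_x$, and define $\omega$ as in Claim 5.3. Put $\alpha_i=\Pr[\ell_x=0\mid U_x,Y_x=i]$. For $i\ge2$,
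$$\alpha_i=\frac{\nu(0)e^{-p}}{\sum_l\nu(l)e^{-p2^l}2^{li}}\le\frac e\omega.$$
Given $Y_x=i$, the $\chi^2$-divergence of the labels from uniform is $\alpha_i^2\phi_i$, where
$$\phi_i=\tfrac12\big((1+\varepsilon^2)^i+(1-\varepsilon^2)^i\big)-1.$$

Note that $\phi_0=\phi_1=0$, and that $\Pr[Y_x=i\mid U_x]\,\alpha_i\le e^{-p}p^i/i!$. Since $\mathrm{KL}\le\chi^2$, the contribution of $x$ to (4), given $U_x$, is at most
$$\frac e\omega\sum_i\frac{e^{-p}p^i}{i!}\phi_i=\frac e\omega\big(\cosh(p\varepsilon^2)-1\big)\le\frac{ep^2\varepsilon^4}\omega.$$
By Claims 5.2 and 5.3, (4) is at most
$$O\big(p^2\varepsilon^4(L^2B+Lpn)\big)=O\Big(\frac{B^3\log^2N}{N^2T^2}\Big)=o(1).$$
Pinsker's inequality completes the proof. ∎

### 5.3 From a problem to a property

Let $s=\widetilde\Theta(T)$ be the sample complexity of the private-coin proof. Add a symbol $\star$ to the domain, which that verifier treats as a fixed old element. Define
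$$F(D)=\mathrm{val}(D)+2sD(\star),\qquad\mathcal P=\{D:F(D)\ge2/3\}.$$
Every Yes instance is in $\mathcal P$. By (1), $F$ is $3s$-Lipschitz, so every No instance is $1/(9s)$-far from $\mathcal P$. The lower bound therefore applies to $\mathcal P$ at this proximity.

Moving mass $1/(10s)$ to $\star$ raises $F$ by at least $0.1$. If that much mass is unavailable, $D$ is already in $\mathcal P$. Hence every $1/(9s)$-far distribution has $F<2/3-0.1$.

The private-coin verifier for $\mathcal P$ runs a large constant number of sequential executions. It also estimates $\min\{1,2sD(\star)\}$ to within $0.02$, using $O(s)$ samples. It accepts if this estimate plus the fraction of accepting executions is at least $2/3-0.05$. Standard concentration gives completeness and soundness, and Theorem 1.2 follows. ∎

## 6 Public Coin Emulation with Slack

We now prove Theorem 1.3. By repetition, assume that the given proof has error at most $0.01$ and uses $s=O(T)$ samples. Put
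$$T_*=T+\sqrt N/\rho^2,\qquad\delta=\tfrac14(T_*/N)^{1/5},\qquad M=\lceil CT_*\sqrt N\rceil.$$
Then $\delta=\Omega(N^{-1/10})$ and $M=\Theta(\delta^5N^{3/2})$. We aim for cost $\widetilde O(\delta N)$.

### 6.1 Rounding the distribution

Let $\varphi$ be the piecewise linear function with $\varphi(j^2/M)=j$ for integers $j\ge0$. Choose independent uniform shifts $\xi_z\in[0,1)$. The *rounding* of a value $y$ at $z$ is $\lfloor\varphi(y)+\xi_z\rfloor$.

Let $X(z)$ be the rounding of $D(z)$. Put $Q_0(z)=X(z)^2/M$, and let $Q$ be the normalization of $Q_0$. Then $\mathbb EQ_0(z)=D(z)$. If $D(z)\ge1/M$, then $|Q_0(z)-D(z)|\le3\sqrt{D(z)/M}$. Otherwise $Q_0(z)\in\{0,1/M\}$.

**Claim 6.1.** *We have $\mathbb E\,\mathrm{val}(Q)\ge\mathrm{val}(D)-0.01$. Moreover, $\mathbb E\,\Delta(\psi Q,\psi D)\le3\sqrt{m/M}$ for every map $\psi:[N]\to[m]$.*

*Proof.* Put $\lambda=100s$. Compare $\mathrm{Poi}(\lambda D(z))$ with the mixture $\mathrm{Poi}(\lambda Q_0(z))$.

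If $D(z)\ge1/M$, the $\chi^2$-divergence of the mixture is $\mathbb E\exp(\lambda\eta\eta'/D(z))-1$, where $\eta,\eta'$ are independent copies of $Q_0(z)-D(z)$. The exponent has mean zero and absolute value at most $9\lambda/M\le1$. So the divergence is at most $(9\lambda/M)^2$.

If $D(z)<1/M$, both laws are within distance $(\lambda/M)^2$ of the Bernoulli law with mean $\lambda D(z)$.

By subadditivity, the two count vectors have squared Hellinger distance $O(N\lambda^2/M^2)=O(C^{-2})$. Select $s$ of the samples in random order, rejecting if there are fewer, and run the optimal strategy for $D$. This gives the first assertion.

For the second, $\mathrm{Var}\,Q_0(z)\le9D(z)/M$. Cauchy–Schwarz gives $\mathbb E\|\psi Q_0-\psi D\|_1\le3\sqrt{m/M}$. Normalization at most doubles this $\ell_1$ distance. ∎

### 6.2 Committing to the rounding

Set $n=\lceil\delta^{-2}\rceil$, $g=\lceil N/n\rceil$, $d=\lceil1/\delta\rceil$ and $k=\lceil\delta g\rceil$. Pad the domain with elements of probability zero. View $X$ as a $g\times n$ matrix over a prime field of size $\Theta(N^{10})$.

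Let $H_c\in\mathbb F^{6k\times g}$ and $H_r\in\mathbb F^{2d\times n}$ be Vandermonde matrices. Their kernels contain no nonzero vectors of weight at most $6k$ and $2d$, respectively.

Call a tag vector $\pi\in[0,1]^g$ for a column *accurate* if
$$\sum_z\frac{M(D(z)-\pi(z))^2}{\pi(z)+1/M}<\frac{k\delta^2}5.\tag{5}$$
To distinguish exact tags from inaccurate ones, draw $\mathrm{Poi}(s')$ samples and add independent $\mathrm{Poi}(s'/M)$ noise to each count. Apply Lemma 3.2 with
$$\lambda_z=s'(\pi(z)+1/M),\quad\sigma_z=M\pi(z)+1,\quad\sigma_0=1,\quad\beta=M/s'.$$
Then $\Phi$ is the left side of (5). The right side is $\Theta(\delta^5N)$, so $s'=O(\delta N)$ suffices. After $O(\log N)$ repetitions, the same samples serve all columns with total error $o(1)$.

---

**Protocol 6.2.1: Commitment**

*Commit.* V sends the shifts. P sends the column checksums $H_cX$ and the row checksums $XH_r^{\mathsf T}$.

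*Open.* The parties are given a circuit of polynomial size and logarithmic depth, which may depend on the intervening interaction. P claims that its outputs on $X$ vanish.

1. They run Theorem 3.3 with $w=2$, obtaining a claim $\alpha^{\mathsf T}X\chi=y$ for known vectors $\alpha,\chi$. P sends $X\chi$, and V checks it against $y$. Let $H$ be $H_r$ with the additional row $\chi^{\mathsf T}$. Let $\Gamma$ be the value now claimed for $XH^{\mathsf T}$.
2. V chooses $A\in\mathbb F^{n\times g}$ with rows $(1,a,\dots,a^{g-1})$, by sending $n$ independent uniform values $a$. P sends $B=AX$. V checks that $BH^{\mathsf T}=A\Gamma$.
3. V chooses $\lceil C/\delta\rceil$ random columns, and P sends tags for them. For each chosen column $j$, V checks that the rounded tags have the announced column checksum and that $A$ maps them to $B_j$. After the interaction, V tests the tags for accuracy.

---

Apart from the shifts, the communication is $\widetilde O(kn+dg+n^2+g/\delta)=\widetilde O(\delta N)$. An honest prover with a true claim passes with probability $1-o(1)$.

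**Lemma 6.2 (Binding).** *Except with probability $o(1)$, the commit phase and $D$ determine a matrix $X^*$, or the value "undefined", such that the following holds. If $X^*$ is undefined or violates the circuit, the opening passes with probability at most $0.01$.*

*Proof.* Call $z$ *fragile* if $\varphi(D(z))+\xi_z$ is within $\delta$ of an integer. By a Chernoff bound, with probability $1-o(1)$ every column has at most $4k$ fragile elements. Assume this holds.

Suppose $z$ is not fragile, and $\pi(z)$ and $D(z)$ have different roundings. Then $|\varphi(\pi(z))-\varphi(D(z))|\ge\delta$. Put $j=\lfloor\varphi(\pi(z))\rfloor$ and $a=\max\{1,2j-1\}$. The slopes of $\varphi$ give $M|D(z)-\pi(z)|\ge a\delta$. Also $M\pi(z)+1\le(j+1)^2+1\le5a^2$. So $z$ contributes at least $\delta^2/5$ to (5).

It follows that the roundings of two accurate tag vectors differ in at most $6k$ positions. At most one such rounding has the announced column checksum. Form a matrix $X^1$ by taking this rounding in each column where it exists, and zero elsewhere.

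Let $X^*$ be the matrix that has the announced row checksums and differs from $X^1$ in at most $d$ columns, if one exists. It is unique by the choice of $H_r$.

Suppose $X^*$ is undefined or violates the circuit. Except with probability $o(1)$, if Step 1 passes, then no matrix $X'$ within $d$ columns of $X^1$ satisfies $X'H^{\mathsf T}=\Gamma$.

For a set $E$ of at most $d$ columns, let $V_E$ be the span of the corresponding columns of $H$. Some row of $\Gamma-X^1H^{\mathsf T}$ lies outside $V_E$. Apply a linear functional that vanishes on $V_E$ but not on this row. This shows that each row of $A(\Gamma-X^1H^{\mathsf T})$ lies in $V_E$ with probability at most $g/|\mathbb F|$, independently. The probability that all rows do so for some $E$ is at most $(2g/|\mathbb F|)^n=o(1)$.

If Step 2 passes, then
$$(B-AX^1)H^{\mathsf T}=A(\Gamma-X^1H^{\mathsf T}).$$
So, outside the preceding event, $B$ differs from $AX^1$ in more than $d$ columns. Step 3 selects such a column $j$ with probability at least $0.999$. If its tags are accurate and have the right checksum, they round to $X^1_j$, and the comparison with $B_j$ fails. If they are inaccurate, the accuracy test rejects with probability $1-o(1)$. ∎

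### 6.3 From the commitment to Theorem 1.3

Put $m=\lceil\delta N\rceil$ and $\varepsilon'=c_1\rho\sqrt{m/N}$.

---

**Protocol 6.3.1: Emulation on a Committed Distribution**

1. Run the commit phase. P announces $Z=\sum_zX(z)^2>0$, so that $Q(z)=X(z)^2/Z$.
2. V sends a large constant number of maps $\psi$ from Theorem 3.5. For each, P announces $\psi Q$, by giving the sum of $X(z)^2$ over each preimage. P also sends a distribution $D_\psi$, claimed to be $\psi D$. V checks that $\Delta(\psi Q,D_\psi)\le\varepsilon'/2$. After the interaction, it tests identity of $\psi D$ to $D_\psi$ at distance $\varepsilon'/2$.
3. The parties emulate the private-coin proof on $Q$, including the final message. For each verifier bit, P announces its probability and V's coins sample it accordingly. P supplies the prover messages and the values $X(x_i)$ at the revealed samples. Let $q$ be the product of the announced probabilities of the realized bits. V checks that the transcript $\tau$ accepts and that $\kappa(\tau)\prod_iQ(x_i)\ge q/2$.
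4. Open the commitment. The circuit checks that all entries lie in $\{0,\dots,\lceil\sqrt M\rceil\}$, that padded entries are zero, and that all announced entries and sums of squares are correct.

---

Announced integers must lie in $[0,N^3]$, so the field identities in Step 4 are integer identities. Each range check is a product of linear factors, so the circuit has logarithmic depth. Step 2 uses $O(\sqrt N/(\rho^2\sqrt\delta))=O(\delta N)$ samples. Steps 2 and 3 use $\widetilde O(m+T)=\widetilde O(\delta N)$ bits, apart from the maps.

**Completeness.** Since $M\ge CN/\rho^2$, Claim 6.1 shows that Step 2 passes with probability at least $0.98$. In Step 3, P announces the true conditional probabilities to precision $N^{-10}$. There are at most $N^2$ bits, so the transcript is $o(1)$-close to a real one on $Q$. With probability $1-o(1)$, every realized bit has true conditional probability at least $N^{-3}$, and then $q\le2p_Q(\tau)$. By Claim 6.1, the verifier accepts with probability at least $0.9$.

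**Soundness.** By Lemma 6.2, except with probability $0.02$, acceptance requires that $X^*$ define a distribution $Q^*$ and that all announcements about it be true. This distribution is fixed before Step 2.

If $\Delta(Q^*,D)>\rho$, Theorem 3.5 shows that Step 2 passes with true announcements with probability at most $0.02$.

Otherwise, slack gives $\mathrm{val}(Q^*)\le0.01$. During Step 3, the ratio of $W_{Q^*}$ to the running product of announced probabilities is a nonnegative supermartingale. It starts at most $0.01$. Passing with true announcements requires it to end at least $1/2$, which has probability at most $0.02$.

**Shortening the random messages.** We shorten first the shifts and then the maps, using Newman's argument [New91]. Fix $D$ and the transcript preceding the message. The optimal acceptance probability is an expectation, over that message, of a quantity in $[0,1]$.

There are $2^{\mathrm{poly}(N)}$ preceding transcripts and distributions with $O(\log N)$-bit probabilities. By Hoeffding's inequality and a union bound, some fixed list of $\mathrm{poly}(N)$ messages preserves all these expectations to within $0.01$. By (1), it does so for all $D$, up to a further $o(1)$. The verifier sends a random index into this list. This proves Theorem 1.3. ∎

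## A Collision Test Analysis

*Proof of Lemma 3.2.* The test accepts if
$$F=\sum_z\sigma_z\frac{(Y_z-\lambda_z)^2-Y_z}{\lambda_z^2}\le\frac\theta2.$$
For $Y\sim\mathrm{Poi}(\nu)$, the variable $(Y-\lambda)^2-Y$ has mean $(\nu-\lambda)^2$ and variance $2\nu^2+4\nu(\nu-\lambda)^2$. Hence $\mathbb EF=\Phi$. With $a^2=\sum_zt_z^2$, we also get
$$\mathrm{Var}\,F\le2\beta^2a^2+4\beta a\Phi.$$

Since $t^2\le2+2(t-1)^2$, we have $a^2\le2m+2\Phi/\sigma_0$. Put $\Psi=\max\{\Phi,\theta\}$. The hypothesis on $\theta$ gives $\beta^2a^2\le4\Psi^2/C_0$. Therefore
$$\mathrm{Var}\,F\le\big(8/C_0+8/\sqrt{C_0}\big)\Psi^2.$$
In either case of the lemma, an error requires $|F-\Phi|\ge\Psi/2$. For large $C_0$, Chebyshev's inequality bounds its probability by $0.01$. ∎
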